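\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\NLP}{\mathrm{NLP}}

\title{The Weakest Hereditary Constraint Qualifications for the Scholtes Relaxation of MPECs, with Applications to Bilevel Hyperparameter Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Scholtes relaxation is a standard method for a Mathematical Program with Equilibrium Constraints (MPEC). For continuously differentiable data, we determine the weakest constraint qualifications that it needs among the hereditary ones, that is, those preserved when constraint functions are dropped. The relaxed problems have multipliers near a feasible point and have C-stationary limits there, for every objective and every reduction of the constraints, if and only if finitely many explicit inequality systems are calm. When the relaxed problems are solved with tolerance $o(t)$, where $t$ is the relaxation parameter, the only additional requirement is the constant positive linear dependence condition (CPLD) for the constraints other than the products. In particular, MPEC-CPLD is sufficient. In contrast, under NNAMCQ, and hence under MPEC-MFCQ-R, strict local minimizers of the relaxed problems can converge to a point that is not even weakly stationary. This disproves a recently stated convergence theorem. The new conditions hold automatically for a class of bilevel hyperparameter problems with polyhedral constraints and a partially strongly convex training objective. The class includes Gaussian-kernel support vector classification with a positive kernel parameter, hinge validation loss and arbitrary data.
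\end{abstract}

\section{Introduction}

Bilevel optimization models a decision whose outcome depends on the solution of a second optimization problem. When the second problem is convex, it is often replaced by its Karush--Kuhn--Tucker (KKT) system, which gives a mathematical program with equilibrium constraints (MPEC) \cite{LPR}. The method of Scholtes \cite{Scholtes} then relaxes each complementarity equation $G_iH_i=0$ to $G_iH_i\le t$, computes a stationary point of the resulting nonlinear program, and lets $t$ tend to zero. A constraint qualification (CQ) is needed twice in its analysis. It provides multipliers for the relaxed problems, and it makes the limit stationary for the MPEC.

Scholtes proved that the limits are C-stationary under MPEC-LICQ. Hoheisel, Kanzow and Schwartz \cite{HKS13} obtained both multipliers and C-stationary limits under the tightened Mangasarian--Fromovitz condition (MPEC-MFCQ-T). Kanzow and Schwartz \cite{KS15} extended the convergence result to subproblems solved with tolerance $o(t)$. Shikhman and L\"ammel \cite{SL} studied the method near nondegenerate C-stationary points. The competing relaxations of \cite{KDB,KS13}, when solved exactly, need only the constant positive linear dependence condition (MPEC-CPLD) \cite{HKS13} or the cone continuity property (MPEC-CCP) \cite{Ramos}. Sequential forms of C-stationarity and their companion CQs were developed in \cite{AHSS}; see also \cite{WTP}. The Scholtes relaxation has a particular difficulty under weak CQs. The gradient of $G_iH_i$ involves $\nabla H_i$ even when $H_i$ is inactive at the limit, and a large multiplier can keep this term from vanishing.

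The question has become relevant in bilevel hyperparameter optimization (BHO), where MPEC models are used to tune support vector classification (SVC) \cite{Kunapuli,LLZ22,Ward}. Li, Li and Zemkoho \cite{LLZ} compared a large number of MPEC CQs and verified several of them for the L1-loss SVC model. They also state that the Scholtes relaxation has C-stationary limits under the relaxed Mangasarian--Fromovitz condition (MPEC-MFCQ-R); see \cite[Theorem~3.12(i)]{LLZ}, where the result is attributed to \cite[Theorem~5]{Ward}. Their comparison raises the question of where, in the hierarchy of CQs, the method stops working.

We answer this question within the class of hereditary CQs, meaning those that are preserved when constraint functions are dropped (Definition~\ref{def:red}). This class contains MPEC-LICQ, MPEC-MFCQ-T, MPEC-CPLD and the no nonzero abnormal multiplier CQ (NNAMCQ). Our contributions are the following.

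First, we show that the weakest hereditary CQ giving multipliers and C-stationary limits is the calmness of finitely many inequality systems, which we call C-calmness (Theorem~\ref{thm:exact}). For C-stationary limits with tolerance $o(t)$, the weakest hereditary CQ is C-calmness together with CPLD for the constraints other than the products (Theorem~\ref{thm:inexact}). Both follow from MPEC-CPLD. To our knowledge, even the sufficiency of MPEC-CPLD is new.

Second, we show that NNAMCQ is not sufficient, even for quadratic data and strict local minimizers of the relaxed problems (Example~\ref{ex:nnamcq}). Thus \cite[Theorem~3.12(i)]{LLZ} is false as stated.

Third, we verify the new CQs for bilevel problems with polyhedral constraints whose training objective is a strongly convex function of a linear image of the lower-level variable, plus a bilinear term (Theorem~\ref{thm:bho}). No nondegeneracy or uniqueness of the lower-level solution is required.

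The proofs build on quasinormality in nonlinear programming \cite{BO}, on its relation with CPLD \cite{AMS}, and on its use to bound sequences of multipliers \cite{AFSS}. An MPEC version of quasinormality, with the sign rule of M-stationarity, was introduced in \cite{KS10}. The idea of characterizing a CQ by requiring convergence for every objective is taken from \cite{AMRS}.

Section~\ref{sec2} gives the definitions. Section~\ref{sec3} relates C-calmness to the known CQs and contains the counterexamples. Section~\ref{sec4} presents the characterizations, Section~\ref{sec5} applies them to BHO, and Section~\ref{sec6} concludes. The longer proofs are in the appendices.

\medskip
\noindent\textbf{Notations.} We write $[k]=\{1,\dots,k\}$, $x_+$ for the componentwise positive part of $x$, $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for a vector of ones. A family of vectors is positively dependent if some nontrivial combination with nonnegative coefficients is zero.

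\section{Constraint Qualifications for MPECs}\label{sec2}

We consider the problem
\begin{equation}\label{mpec}
\min_{v\in\R^n} f(v)\quad\text{s.t.}\quad g(v)\le0,\quad h(v)=0,\quad 0\le G(v)\perp H(v)\ge0,
\tag{MPEC}
\end{equation}
where $f:\R^n\to\R$, $g:\R^n\to\R^m$, $h:\R^n\to\R^p$ and $G,H:\R^n\to\R^l$ are continuously differentiable. Throughout, $v^*$ is a feasible point and
\begin{align*}
I_g&=\{i\mid g_i(v^*)=0\},& I_G&=\{i\mid G_i(v^*)=0<H_i(v^*)\},\\
I_{GH}&=\{i\mid G_i(v^*)=H_i(v^*)=0\},& I_H&=\{i\mid H_i(v^*)=0<G_i(v^*)\}.
\end{align*}
A multiplier is a vector $(\lambda,\mu,\gamma,\eta)$ with $\lambda\ge0$, $\lambda_i=0$ for $i\notin I_g$, $\gamma_i=0$ for $i\in I_H$ and $\eta_i=0$ for $i\in I_G$. To it we associate
\[
\ell=\sum_i\lambda_i\nabla g_i(v^*)+\sum_i\mu_i\nabla h_i(v^*)-\sum_i\gamma_i\nabla G_i(v^*)-\sum_i\eta_i\nabla H_i(v^*).
\]
The multiplier is abnormal if it is nonzero and $\ell=0$.

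\begin{definition}[\cite{SS}]
The point $v^*$ is weakly stationary if $\nabla f(v^*)+\ell=0$ for some multiplier. It is C-stationary if the multiplier can be chosen with $\gamma_i\eta_i\ge0$ for all $i\in I_{GH}$.
\end{definition}

\begin{definition}[{see \cite[Section~2]{LLZ}}]
At $v^*$,
\begin{itemize}
\item[(a)] MPEC-MFCQ-T holds if there is no abnormal multiplier;
\item[(b)] NNAMCQ holds if there is no abnormal multiplier such that, for each $i\in I_{GH}$, either $\gamma_i,\eta_i>0$ or $\gamma_i\eta_i=0$;
\item[(c)] MPEC-MFCQ-R holds if there is no abnormal multiplier with $\gamma_i,\eta_i\ge0$ for all $i\in I_{GH}$;
\item[(d)] MPEC-CPLD holds if, for every abnormal multiplier, the gradients with a nonzero coefficient are linearly dependent at all points near $v^*$.
\end{itemize}
\end{definition}

For $t>0$, the Scholtes relaxation is
\begin{equation}\label{nlp}
\min f(v)\quad\text{s.t.}\quad g(v)\le0,\ \ h(v)=0,\ \ G(v)\ge0,\ \ H(v)\ge0,\ \ G_i(v)H_i(v)\le t\ \ (i\in[l]).
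\tag{$\NLP(t)$}
\end{equation}
Its stationary points are its KKT points. We call $g\le0$, $h=0$, $G\ge0$, $H\ge0$ the \emph{base system}. It is convenient to list all constraints of $\NLP(t)$ as inequalities $q_j(v;t)\le0$, where $q_j$ runs through $g_i$, $h_i$, $-h_i$, $-G_i$, $-H_i$ and $G_iH_i-t$.

\begin{definition}\label{def:seq}
Let $t_k>0$ and $t_k\to0$. A sequence $\{v^k\}$ is an \emph{inexact Scholtes sequence} if there are numbers $\lambda_j^k\ge0$ and $0\le\varepsilon_k=o(t_k)$ such that
\begin{equation}\label{eq:approx}
\begin{gathered}
\nabla f(v^k)+\sum_j\lambda^k_j\nabla_vq_j(v^k;t_k)\to0,\\
q_j(v^k;t_k)\le\varepsilon_k,\qquad \min\{1,\lambda_j^k\}\,|q_j(v^k;t_k)|\le\varepsilon_k\quad\text{for all }j.
\end{gathered}
\end{equation}
It is an \emph{exact Scholtes sequence} if each $v^k$ is a stationary point of $\NLP(t_k)$. In both cases $\delta^k_i$ denotes the multiplier of $G_iH_i-t_k\le0$.
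\end{definition}

The last condition in \eqref{eq:approx} follows from either of the usual complementarity tests, namely $\lambda_j^k|q_j|\le\varepsilon_k$, or $\lambda^k_j=0$ whenever $q_j<-\varepsilon_k$. Every limit of such a sequence is feasible for \eqref{mpec}.

To define the new CQ, we attach signs to the active functions:
\begin{align*}
\cB&=\{g_i\mid i\in I_g\}\cup\{h_i,-h_i\mid i\in[p]\}\cup\{-G_i\mid i\in I_G\cup I_{GH}\}\cup\{-H_i\mid i\in I_H\cup I_{GH}\},\\
\cP&=\{G_i\mid i\in I_G\cup I_{GH}\}\cup\{H_i\mid i\in I_H\cup I_{GH}\}.
\end{align*}
The members of $\cB$ come from the base system and those of $\cP$ from the products. Members with different labels count as different even if they coincide as functions. All of them vanish at $v^*$.

\begin{definition}\label{def:adm}
A family $J\subseteq\cB\cup\cP$ is \emph{admissible} if, for every $i$, it does not contain both $h_i$ and $-h_i$, and it does not contain one of $G_i,H_i$ together with one of $-G_i,-H_i$. A \emph{circuit} is a minimal admissible family whose gradients at $v^*$ are positively dependent. A circuit is \emph{persistent} if its gradients are linearly dependent at all points near $v^*$.
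\end{definition}

Admissibility encodes the sign rule of C-stationarity. Indeed, $v^*$ is C-stationary if and only if $-\nabla f(v^*)$ is a nonnegative combination of $\{\nabla c(v^*)\mid c\in J\}$ for some admissible $J$. Also, the usual CPLD holds for the base system at $v^*$ if and only if every circuit contained in $\cB$ is persistent.

\begin{definition}\label{def:calm}
\emph{C-calmness} holds at $v^*$ if, for every admissible $J$, the system $c\le0$ $(c\in J)$ is calm at $v^*$. That is, with $c_J=(c)_{c\in J}$, there is $\kappa>0$ such that
\[
\operatorname{dist}\bigl(v,\{z\mid c_J(z)\le0\}\bigr)\le\kappa\,\|c_J(v)_+\|\qquad\text{for all $v$ near $v^*$}.
\]
\end{definition}

\begin{definition}\label{def:red}
A \emph{reduction} of the constraints at $v^*$ is obtained by any number (possibly zero) of the following steps:
\begin{itemize}
\item[(a)] deleting an inequality, an equality or a complementarity pair;
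\item[(b)] replacing one function of a pair by the constant $1$, provided that the other vanishes at $v^*$.
\end{itemize}
A condition on the constraints at $v^*$ is \emph{hereditary} if it passes to every reduction.
\end{definition}

An abnormal multiplier of a reduction, extended by zeros, is an abnormal multiplier of the original system. Hence MPEC-MFCQ-T, NNAMCQ and MPEC-CPLD are hereditary, and clearly so is MPEC-LICQ. The admissible families of a reduction are admissible for the original system. Hence C-calmness and CPLD for the base system are hereditary too.

\section{Relationships with the Known Constraint Qualifications}\label{sec3}

\subsection{Circuits and Calmness}

We start with local coordinates adapted to a circuit. A similar change of variables is used in \cite{AMS}.

\begin{lemma}\label{lem:coord}
Let $J=\{c_1,\dots,c_r\}$ be a circuit, listed in any order. Let $L$ be the span of its gradients at $v^*$, and let the columns of $N$ be an orthonormal basis of $L^\perp$. Then
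\[
u=(c_1(v),\dots,c_{r-1}(v)),\qquad y=N^\top(v-v^*)
\]
are $C^1$ coordinates near $v^*$. Write $c_r=\psi(u,y)$. There are $\rho,\beta>0$ such that, on the set $\Omega=\{\|u\|\le\rho,\ \|y\|\le\rho\}$,
\begin{equation}\label{eq:chain}
\nabla c_r(v)=\sum_{j<r}\partial_{u_j}\psi\,\nabla c_j(v)+N\nabla_y\psi,\qquad \partial_{u_j}\psi\le-\beta\quad(j<r).
\end{equation}
The gradients of $J$ are linearly dependent at a point of $\Omega$ if and only if $\nabla_y\psi=0$ there. Either group of coordinates may be empty.
\end{lemma}

\begin{proof}
By minimality, $\sum_j\lambda_j\nabla c_j(v^*)=0$ with all $\lambda_j>0$. If the first $r-1$ gradients satisfied a nontrivial linear relation, adding a suitable multiple of it to $\lambda$ would give a nonzero nonnegative relation with smaller support. So they form a basis of $L$, and the inverse function theorem applies. The identity in \eqref{eq:chain} is the chain rule. At $v^*$ it gives $\partial_{u_j}\psi=-\lambda_j/\lambda_r<0$, and the inequality follows by continuity. The last assertion holds because $\nabla c_1(v),\dots,\nabla c_{r-1}(v)$ and the columns of $N$ form a basis of $\R^n$.
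\end{proof}

The next result turns C-calmness into a test on function values. The implication from (ii) to (i) is the familiar fact that quasinormality gives an error bound. We include its short proof.

\begin{proposition}\label{prop:sign}
The following statements are equivalent:
\begin{itemize}
\item[(i)] C-calmness holds at $v^*$.
\item[(ii)] For every circuit $J$, one has $\min_{c\in J}c(v)\le0$ for all $v$ near $v^*$.
\end{itemize}
\end{proposition}

\begin{proof}
Assume (i), and suppose that all members of a circuit $J$ are positive at points $z^k\to v^*$. Let $\bar z^k$ be a nearest point to $z^k$ in $\{c_J\le0\}$, so that $\bar z^k\to v^*$. Choose $\lambda_c>0$ such that $\Phi=\sum_{c\in J}\lambda_cc$ satisfies $\nabla\Phi(v^*)=0$. Then
\[
0<\bigl(\min_c\lambda_c\bigr)\|c_J(z^k)\|\le\Phi(z^k)-\Phi(\bar z^k)=o(\|z^k-\bar z^k\|)=o(\|c_J(z^k)\|),
\]
which is impossible.

Assume (ii), let $J$ be admissible, and put $R=\|(c_J)_+\|$. Where $R>0$, we have $\nabla R=\sum_{c\in J}(c_+/R)\nabla c$. Suppose that $z^k\to v^*$, $R(z^k)>0$ and $\nabla R(z^k)\to0$. A limit of the weights $c(z^k)_+/R(z^k)$ along a subsequence gives a positive dependence at $v^*$. Its support contains a circuit whose members are all positive at $z^k$ for large $k$ in the subsequence, contrary to (ii). Hence $\|\nabla R\|\ge a>0$ at all points near $v^*$ with $R>0$. For $v$ near $v^*$, let $z$ minimize $R(z)+\frac a2\|z-v\|$ over $\R^n$. Then $\|z-v\|\le2R(v)/a$, so $z$ is near $v^*$. If $R(z)>0$, optimality would give $\|\nabla R(z)\|\le a/2$. Thus $R(z)=0$, and (i) holds with $\kappa=2/a$.
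\end{proof}

\begin{proposition}\label{prop:persist}
If every circuit is persistent, then C-calmness holds at $v^*$ and the base system satisfies CPLD at $v^*$. This is the case under MPEC-CPLD.
\end{proposition}

\begin{proof}
For a persistent circuit, Lemma~\ref{lem:coord} gives $\nabla_y\psi=0$ near the origin, so $\psi(0,y)=0$. By \eqref{eq:chain}, $u\ge0$ implies $\psi(u,y)\le0$. Thus Proposition~\ref{prop:sign}(ii) holds. CPLD for the base system is immediate. Finally, the coefficients of a circuit define an abnormal multiplier, so MPEC-CPLD makes every circuit persistent.
\end{proof}

C-calmness does not imply CPLD for the base system. For $h_1=v_1$ and $h_2=v_1(1+v_2)$ at $v^*=0$, the circuits are $\{h_1,-h_2\}$ and $\{-h_1,h_2\}$. They satisfy Proposition~\ref{prop:sign}(ii) and are not persistent.

\subsection{Some Counterexamples}

\begin{example}[NNAMCQ is not sufficient]\label{ex:nnamcq}
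Consider
\[
\begin{array}{cl}
\displaystyle\min_{v\in\R^4}&v_4-v_2\\
\text{s.t.}&g_1=v_1-v_4\le0,\quad g_2=-v_1-v_4\le0,\quad g_3=-v_3\le0,\\
&0\le G=v_2^2+v_3+v_1\ \perp\ H=v_2^2+v_3-v_1\ge0.
\end{array}
\]
At $v^*=0$, the equation $\ell=0$ gives $\lambda_1=\lambda_2=0$ and $\gamma=\eta=-\lambda_3/2\le0$. The sign rule of NNAMCQ then forces the multiplier to vanish. So NNAMCQ holds, and therefore so does MPEC-MFCQ-R.

For every $t>0$, the point $v(t)=(0,t^{1/4},0,0)$ is feasible for $\NLP(t)$. The active constraints are $g_1,g_2,g_3$ and the product, with gradients
\[
(1,0,0,-1),\qquad(-1,0,0,-1),\qquad(0,0,-1,0),\qquad(0,4t^{3/4},2t^{1/2},0).
\]
These form a basis of $\R^4$. The KKT conditions hold with the positive multipliers
\[
\tfrac12,\qquad\tfrac12,\qquad\tfrac12t^{-1/4},\qquad\tfrac14t^{-3/4}.
\]
Hence $v(t)$ is a strict local minimizer of $\NLP(t)$ satisfying LICQ and strict complementarity. Its limit $v^*$ is not weakly stationary, because all constraint gradients at $v^*$ have second component $0$, while $\partial f/\partial v_2=-1$. The cause is the circuit $\{g_3,G,H\}$, whose members all equal $s^2/2$ at $(0,s,-s^2/2,0)$.
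\end{example}

This example disproves \cite[Theorem~3.12(i)]{LLZ}. It also rules out every other CQ implied by NNAMCQ, including calmness of the full constraint system, the Abadie condition MPEC-ACQ and MPEC-CCP; see \cite{LLZ,Ramos,Ye} for these implications. For MPEC-MFCQ-R the difficulty is more basic.

\begin{example}[MPEC-MFCQ-R does not make minimizers stationary]\label{ex:mfcqr}
Consider
\[
\min\ v_1+v_2+v_3\quad\text{s.t.}\quad0\le v_1\perp v_2\ge0,\qquad0\le v_1+v_3^2\perp v_2+v_3^2\ge0.
\]
Feasibility means $\min\{v_1,v_2\}=0$ and $v_3=0$, so the origin is the unique minimizer. All four constraint functions increase along $(1,1,0)$, so MPEC-MFCQ-R holds there. Their gradients at the origin have third component $0$, so the origin is not weakly stationary.
\end{example}

The last example concerns the tolerance and a condition that is not hereditary. Let $\cE$ consist of all $h_i$, the $G_i$ with $i\in I_G$ and the $H_i$ with $i\in I_H$. In the spirit of the relaxed conditions in \cite{GLY}, we say that the \emph{block constant rank condition} holds if the gradients of $\cE\cup S$ have constant rank near $v^*$ for every $S\subseteq\{g_i\mid i\in I_g\}\cup\{G_i,H_i\mid i\in I_{GH}\}$.

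\begin{example}\label{ex:block}
Let $h(0)=0$ and consider
\[
\min\ v_2^2-v_2\quad\text{s.t.}\quad h(v_1)=0,\qquad0\le v_1\perp1+v_2\ge0.
\]
The origin satisfies the block constant rank condition and is not weakly stationary. At $(t,0)$ the product constraint is active. If $h'(t)\ne0$, the gradient of the Lagrangian vanishes there with $\delta=1/t$ and equality multiplier $-1/(th'(t))$. Thus \eqref{eq:approx} holds with $\varepsilon=|h(t)|$. We draw three conclusions.
\begin{itemize}
\item[(a)] Take $h(s)=as$ with any $a>0$. Then the tolerance $at$ is too large, although the constraints are affine. So $o(t_k)$ cannot be replaced by $O(t_k)$ in Theorem~\ref{thm:inexact} below.
\item[(b)] Take $h(s)=s^2$. Then an inexact Scholtes sequence converges to the origin.
\item[(c)] Take the $C^\infty$ function $h(s)=e^{-1/s^2}\sin(1/s)$ and $t_k=1/(k\pi)$. Then an exact Scholtes sequence converges to the origin.
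\end{itemize}
\end{example}

\section{Stationarity of the Limits of the Relaxation Method}\label{sec4}

We now state the main results. In this section, an objective is any continuously differentiable function on $\R^n$. We say that the relaxed problems \emph{have multipliers near $v^*$} if there is a neighborhood $U$ of $v^*$ such that, for every $t>0$ and every objective, each local minimizer of $\NLP(t)$ lying in $U$ is a stationary point.

\begin{theorem}\label{thm:exact}
At a feasible point $v^*$ of \eqref{mpec}, the following statements are equivalent:
\begin{itemize}
\item[(i)] C-calmness holds at $v^*$.
\item[(ii)] For every reduction, the relaxed problems have multipliers near $v^*$, and $v^*$ is C-stationary for every objective that admits an exact Scholtes sequence converging to $v^*$.
\item[(iii)] Statement (ii) holds with ``weakly stationary'' in place of ``C-stationary''.
\end{itemize}
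\end{theorem}

\begin{theorem}\label{thm:inexact}
At a feasible point $v^*$ of \eqref{mpec}, the following statements are equivalent:
\begin{itemize}
\item[(i)] C-calmness holds at $v^*$, and the base system satisfies CPLD at $v^*$.
\item[(ii)] For every reduction, $v^*$ is C-stationary for every objective that admits an inexact Scholtes sequence converging to $v^*$.
\item[(iii)] Statement (ii) holds with ``weakly stationary'' in place of ``C-stationary''.
\end{itemize}
\end{theorem}

In both theorems, (ii) trivially implies (iii). We prove that (i) implies (ii) in Appendix~\ref{appA}, and that (iii) implies (i) in Appendix~\ref{appB}. Appendix~\ref{appA} also shows that, under (i), the multipliers of the sequences in question satisfy
\begin{equation}\label{eq:rates}
\delta_i^k=O(t_k^{-1/2})\quad(i\in I_{GH}),\qquad\delta_i^k=O(1)\quad(i\notin I_{GH}).
\end{equation}

\begin{remark}
In each theorem, condition (i) is hereditary, and it is implied by every hereditary CQ that guarantees the stated behavior of the method. It is therefore the weakest such CQ. Asking only for weakly stationary limits does not allow a weaker one. The quantifier over reductions is needed: a single fixed problem may behave well without C-calmness.
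\end{remark}

Proposition~\ref{prop:persist} gives the following consequence.

\begin{corollary}\label{cor:cpld}
Let MPEC-CPLD hold at $v^*$, as it does when all constraint functions are affine. Then the relaxed problems have multipliers near $v^*$. If an exact or inexact Scholtes sequence converges to $v^*$, then $v^*$ is C-stationary.
\end{corollary}

For the block constant rank condition, the failures in Example~\ref{ex:block} use either inexact iterates or nonanalytic data. The next result, proved in Appendix~\ref{appC}, shows that one of the two is needed.

\begin{theorem}\label{thm:analytic}
Let $g,h,G,H$ be real analytic near $v^*$, and let an exact Scholtes sequence converge to $v^*$. Then $t_k\delta_i^k\to0$ for every $i$. If, in addition, the block constant rank condition holds at $v^*$, then $v^*$ is C-stationary.
\end{theorem}

Table~\ref{tab} collects these results.

\begin{table}[ht]
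\centering\small
\begin{tabular}{lll}
\toprule
Condition at the limit&Exact sequences&Inexact sequences\\
\midrule
MPEC-LICQ, MPEC-MFCQ-T&yes \cite{Scholtes,HKS13}&yes \cite{KS15}\\
MPEC-CPLD, affine constraints&yes&yes\\
C-calmness and CPLD for the base system&yes&yes\\
C-calmness&yes&no\\
Block constant rank, analytic constraints&yes&no\\
Block constant rank, $C^\infty$ constraints&no&no\\
NNAMCQ, MPEC-MFCQ-R&no&no\\
Calmness, MPEC-CCP, MPEC-ACQ&no&no\\
\bottomrule
\end{tabular}
\caption{Whether a condition guarantees C-stationary limits of the Scholtes relaxation.}\label{tab}
\end{table}

\section{Applications to Bilevel Hyperparameter Optimization}\label{sec5}

The linear SVC model of \cite{LLZ22,LLZ} has affine constraints, so Corollary~\ref{cor:cpld} applies to it directly. Kernel parameters and nonquadratic losses lead to nonlinear constraints, for which MPEC-CPLD can fail. We show that the new CQs still hold.

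Let $\theta$ be the vector of hyperparameters, restricted to a polyhedron $S\theta\le s$. Consider the training problem
\begin{equation}\label{eq:train}
\min_w\ \varphi(\theta,Pw)+w^\top(Q\theta+d)\quad\text{s.t.}\quad Aw\le B\theta+b,\quad Dw=E\theta+e,
\end{equation}
where $\varphi$ is twice continuously differentiable and all matrices and vectors are arbitrary. Subscript $2$ will denote differentiation in the second argument of $\varphi$. Replacing \eqref{eq:train} by its KKT conditions gives
\begin{equation}\label{bho}
\begin{array}{cl}
\displaystyle\min_{v=(\theta,w,\pi,\sigma,\zeta)}&f(v)\\
\text{s.t.}&S\theta\le s,\qquad r_j(\theta,w,\pi,\sigma)\le\zeta_{\iota(j)}\quad\text{for all }j,\\
&h^1:=P^\top\nabla_2\varphi(\theta,Pw)+Q\theta+d+A^\top\pi+D^\top\sigma=0,\\
&h^2:=Dw-E\theta-e=0,\\
&0\le G:=B\theta+b-Aw\ \perp\ H:=\pi\ge0.
\end{array}
\tag{BHO}
\end{equation}
Here the finitely many functions $r_j$ are continuously differentiable, and $\iota(j)$ selects a component of $\zeta$. These optional constraints describe validation losses that are maxima of smooth functions, such as the hinge loss.

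\begin{theorem}\label{thm:bho}
Let $v^*$ be feasible for \eqref{bho}, and let $M=\nabla^2_{22}\varphi(\theta^*,Pw^*)$ be positive definite. Then every circuit at $v^*$ is persistent. Consequently, the relaxed problems have multipliers near $v^*$, and $v^*$ is C-stationary whenever it is the limit of an exact or inexact Scholtes sequence.
\end{theorem}

\begin{proof}
Let $J$ be a circuit, and choose $\lambda_c>0$ such that $\Phi=\sum_{c\in J}\lambda_cc$ has zero gradient at $v^*$. Let $g$ collect the inequality constraints of \eqref{bho}. We can write
\[
\Phi=\lambda^\top g+\mu^\top h^1+\nu^\top h^2-\gamma^\top G-\eta^\top H,
\]
where $\lambda\ge0$ and, by admissibility, $\gamma_i\eta_i\ge0$ for all $i$. Differentiation in $\zeta$ shows that the coefficients of all constraints $r_j\le\zeta_{\iota(j)}$ vanish. Differentiation in $\sigma$, $\pi$ and $w$ then gives
\[
D\mu=0,\qquad A\mu=\eta,\qquad P^\top MP\mu+D^\top\nu+A^\top\gamma=0.
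\]
Multiplying the last equation by $\mu^\top$ yields $(P\mu)^\top M(P\mu)+\gamma^\top\eta=0$. Both terms are nonnegative, so $P\mu=0$. The only possibly nonaffine term left in $\Phi$ is $(P\mu)^\top\nabla_2\varphi(\theta,Pw)$, and it is identically zero. Hence $\Phi$ is affine and $\nabla\Phi=0$ everywhere, so $J$ is persistent. The remaining assertions follow from Proposition~\ref{prop:persist} and Theorems~\ref{thm:exact} and~\ref{thm:inexact}.
\end{proof}

\begin{example}[Gaussian-kernel SVC]
For training data $(x_i,y_i)$ with $y_i\in\{\pm1\}$ and hyperparameters $\theta=(C,\omega)$, the dual training problem is
\[
\min_\alpha\ \frac12\sum_{i,j}\alpha_i\alpha_jy_iy_je^{-\omega\|x_i-x_j\|^2}-\mathbf 1^\top\alpha\quad\text{s.t.}\quad0\le\alpha\le C\mathbf 1,\quad\sum_iy_i\alpha_i=0.
\]
Let $P\alpha$ list, for each distinct training point, the sum of $y_i\alpha_i$ over its copies. The quadratic term equals $\frac12(P\alpha)^\top K(\omega)P\alpha$, where $K(\omega)$ is the kernel matrix of the distinct points. This matrix is positive definite for $\omega>0$. The multiplier $\sigma$ of the equality is the bias, and stacking the folds of a cross-validation preserves the form \eqref{eq:train}. With the hinge validation loss, Theorem~\ref{thm:bho} therefore applies at every feasible point with $\omega>0$, for arbitrary data. Repeated points and a nonunique bias are allowed.
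\end{example}

The theorem also covers logistic regression with tuned $\ell_1$ weights and any design matrix. In that case $Pw$ is the vector of margins, and the absolute values are modeled by linear inequalities.

\begin{remark}
Neither MPEC-CPLD nor NNAMCQ need hold under the assumptions of Theorem~\ref{thm:bho}. Take $P=1$ and $\varphi=\frac12(w-\theta^2)^2$, with the constraint $w\ge0$ listed twice. Then $h^1=w-\theta^2-\pi_1-\pi_2$. The gradients of $h^1,G_1,H_1,H_2$ are dependent at the origin and independent for $\theta\ne0$, so MPEC-CPLD fails. The relation $\nabla G_1-\nabla G_2=0$ violates NNAMCQ. Together with Example~\ref{ex:nnamcq}, this shows that neither of C-calmness and NNAMCQ implies the other.
\end{remark}

\section{Conclusions}\label{sec6}

Among hereditary CQs, the requirements of the Scholtes relaxation are determined by the circuits of active gradients that obey the sign rule of C-stationarity. Multipliers and C-stationary limits of exact iterates require precisely that the members of a circuit are never all positive near the point. Iterates with tolerance $o(t)$ require in addition that the circuits of the base system are persistent. Thus MPEC-CPLD is sufficient, while NNAMCQ and MPEC-MFCQ-R are not. For the bilevel models in Theorem~\ref{thm:bho}, both requirements hold automatically. We leave open the corresponding characterizations for penalty methods and for relaxations with M-stationary limits.

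\appendix

\section{Proof of Sufficiency in Theorems~\ref{thm:exact} and~\ref{thm:inexact}}\label{appA}

Both conditions (i) are hereditary, so it suffices to treat the original constraints. Let $v^k\to v^*$ be an exact sequence under Theorem~\ref{thm:exact}(i), or an inexact sequence under Theorem~\ref{thm:inexact}(i). In the exact case we take $\varepsilon_k=0$. We pass to subsequences without relabeling.

\medskip\noindent\emph{Step 1: an admissible family.}
Subtracting their minimum from the multipliers of $h_i$ and $-h_i$ preserves \eqref{eq:approx}. So we may assume that one fixed member of each such pair has multiplier zero. We may also assume that every $\lambda^k_j$ converges in $[0,\infty]$. The terms with limit $0$ can be discarded, since the gradients are bounded. For some constant $K$, every remaining constraint then satisfies
\begin{equation}\label{eq:near}
|q_j(v^k;t_k)|\le K\varepsilon_k=o(t_k).
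\end{equation}
Let $J_0$ be the family of remaining base constraints. By \eqref{eq:near}, $J_0\subseteq\cB$. Let $W\subseteq[l]$ index the remaining product constraints.

For $i\in W$, we have $G_i(v^k)H_i(v^k)=t_k(1+o(1))$. The factors cannot both be negative, since their product would then be at most $\varepsilon_k^2$. So both are positive for large $k$. As they are bounded, there is $a>0$ with
\begin{equation}\label{eq:gap}
G_i(v^k)\ge at_k,\qquad H_i(v^k)\ge at_k\qquad(i\in W).
\end{equation}
Comparing with \eqref{eq:near}, we see that $-G_i,-H_i\notin J_0$ for $i\in W$. Let $J_1$ consist of the members of $\cP$ with index in $W$. Then $J_0\cup J_1$ is admissible.

Give $G_i\in J_1$ the coefficient $\mu^k_{G_i}=\delta_i^kH_i(v^k)\ge0$, and $H_i\in J_1$ the coefficient $\mu^k_{H_i}=\delta_i^kG_i(v^k)\ge0$. For $i\in W\cap I_G$, the product constraint contributes one further term,
\begin{equation}\label{eq:extra}
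\delta_i^kG_i(v^k)\nabla H_i(v^k)=\mu_{G_i}^k\,\frac{G_i(v^k)}{H_i(v^k)}\,\nabla H_i(v^k)=o(\mu^k_{G_i}).
\end{equation}
The case $i\in W\cap I_H$ is symmetric. Therefore
\begin{equation}\label{eq:main}
\nabla f(v^k)+\sum_{c\in J_0}\lambda^k_c\nabla c(v^k)+\sum_{c\in J_1}\mu_c^k\nabla c(v^k)=o(1+\|\mu^k\|).
\end{equation}
Apply Carath\'eodory's theorem for cones to the first sum. After shrinking $J_0$ and changing the coefficients $\lambda^k_c\ge0$, we may assume that the gradients of $J_0$ are linearly independent at every $v^k$. This does not change $\mu^k$.

\medskip\noindent\emph{Step 2: the family $J_0\cup J_1$ contains no circuit.}
Suppose that it contains a circuit $J$, and assume first that $J\subseteq J_0$. Then the gradients of $J$ are independent at $v^k$. In the inexact case this contradicts CPLD for the base system. In the exact case all members of $J$ vanish at $v^k$, and by independence there is a direction along which all of them increase. This contradicts Proposition~\ref{prop:sign}.

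Otherwise, list $J$ so that $c_r\in J_1$, and let $(u^k,y^k)$ be the coordinates of $v^k$ from Lemma~\ref{lem:coord}. By \eqref{eq:near} and \eqref{eq:gap},
\[
u^k\ge-K\varepsilon_k\mathbf 1,\qquad\psi(u^k,y^k)\ge at_k.
\]
Put $\tilde u^k=u^k+(K\varepsilon_k+t_k^2)\mathbf 1$. Then $\tilde u^k>0$. Since $\psi$ is Lipschitz on $\Omega$, we have $\psi(\tilde u^k,y^k)\ge at_k-o(t_k)>0$ for large $k$. So all members of $J$ are positive at points converging to $v^*$, which again contradicts Proposition~\ref{prop:sign}.

\medskip\noindent\emph{Step 3: passage to the limit.}
If $(\lambda^k,\mu^k)$ were unbounded, dividing \eqref{eq:main} by its norm would show that the gradients of $J_0\cup J_1$ at $v^*$ are positively dependent. Step~2 excludes this. So we can pass to the limit in \eqref{eq:main}, and $v^*$ is C-stationary.

The argument applies to every subsequence of the original sequence. Hence the numbers $\delta_i^k\max\{|G_i(v^k)|,|H_i(v^k)|\}$ are bounded for every $i$. For $i\notin I_{GH}$, the maximum is bounded away from zero. For $i\in I_{GH}$, it is at least $\sqrt{t_k/2}$ whenever $\delta_i^k\ge1$ and $k$ is large. This proves \eqref{eq:rates}.

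\medskip\noindent\emph{Step 4: existence of multipliers.}
Assume C-calmness. Choose an open neighborhood $U$ of $v^*$ with the following properties.
\begin{itemize}
\item[(a)] Every base constraint active at a point of $U$ belongs to $\cB$. Every subfamily of $\cB$ with positively dependent gradients at a point of $U$ has positively dependent gradients at $v^*$.
\item[(b)] No circuit has all its members positive at a point of $U$.
\item[(c)] If $v\in U$ is feasible for some $\NLP(t)$, then every vanishing nonnegative combination of the active gradients at $v$ has $\delta=0$.
\end{itemize}
For small $U$, (a) holds by continuity and (b) by Proposition~\ref{prop:sign}. If (c) failed for all $U$, we would obtain $v^k\to v^*$ and $t_k>0$ with some product constraint active, so that $t_k\to0$. Scaling the combinations to have $\|\delta^k\|=1/t_k$ would give an exact sequence for $f=0$ that violates \eqref{eq:rates}.

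Let $v\in U$ be a local minimizer of $\NLP(t)$. The enhanced Fritz John theorem \cite[Proposition~2.1]{BO} provides $\lambda_0,\lambda_j\ge0$, not all zero, such that
\[
\lambda_0\nabla f(v)+\sum_j\lambda_j\nabla_vq_j(v;t)=0,
\]
and such that the $q_j$ with $\lambda_j>0$ are simultaneously positive at points arbitrarily close to $v$. In particular, these constraints are active at $v$. Suppose that $\lambda_0=0$. By (c), they are all base constraints. They form an admissible family, because $h_i$ and $-h_i$ cannot both be positive. By (a), this family contains a circuit, which contradicts (b). Hence $\lambda_0>0$ and $v$ is stationary. \qed

\section{Proof of Necessity in Theorems~\ref{thm:exact} and~\ref{thm:inexact}}\label{appB}

Given a circuit $J$, we use the following reduction. We delete every inequality, equality and pair that has no member in $J$. If a pair has exactly one member in $J$, we replace its other function by $1$. Let $L$, $N$ and $\Omega$ be as in Lemma~\ref{lem:coord}. In this reduction, weak stationarity of $v^*$ implies
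\begin{equation}\label{eq:L}
\nabla f(v^*)\in L.
\end{equation}

\medskip\noindent\emph{Step 1: construction of an objective.}
Suppose that we have points $v^k\to v^*$, positive numbers $t_k\to0$ and unit vectors $e^k\in L^\perp$ with the following property:
\begin{equation}\label{eq:bad}
v^k\text{ is stationary for the reduced problem }\NLP(t_k)\text{ whenever }\nabla f(v^k)=-e^k.
\end{equation}
We show that then, for some objective, $v^*$ is the limit of an exact sequence and is not weakly stationary.

Since $e^k\notin L$, we have $s_k:=\|v^k-v^*\|>0$. Pass to a subsequence with $e^k\to\bar e$ and $s_{k+1}\le s_k/4$. Let $\chi$ be smooth, equal to $1$ near the origin, and equal to $0$ outside the ball of radius $1/3$. Put
\[
f(v)=-\bar e^\top v-\sum_k\chi\Bigl(\frac{v-v^k}{s_k}\Bigr)(e^k-\bar e)^\top(v-v^k).
\]
The summands have disjoint supports that avoid $v^*$. They and their gradients tend to zero uniformly. Hence $f$ is continuously differentiable, $\nabla f(v^k)=-e^k$ and $\nabla f(v^*)=-\bar e\notin L$. By \eqref{eq:L}, this is the required objective.

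\medskip\noindent\emph{Step 2: circuits that meet $\cP$.}
Suppose that $J\cap\cP\neq\emptyset$ and that all members of $J$ are positive at points $z^k\to v^*$. We construct a sequence with property \eqref{eq:bad}.

List $J$ so that $c_r\in\cP$. Let $W$ index the pairs with a member in $J\cap\cP$. For $i\in W$, let $p_i$ be the product of the one or two members of $J$ from pair $i$. The corresponding product constraint of the reduced problem is $p_i\le t$.

Let $\hat y^k$ be the $y$-coordinate of $z^k$, and define the compact set
\[
X_k=\{(u,y)\in\Omega\mid u\ge0,\ \psi(u,y)\ge0,\ \|y\|^2\le\|\hat y^k\|^2\}.
\]
By \eqref{eq:chain}, $\beta\sum_ju_j\le\psi(0,y)$ on $X_k$. Hence the sets $X_k$ shrink to $v^*$, and $v^*$ is their only point with $y=0$. Choose $b_k>0$ such that $\min_{i\in W}p_i(z^k)>b_k\|\hat y^k\|^2$, and let $(v^k,t_k)$ solve
\begin{equation}\label{eq:aux}
\max_{v,t}\ t-b_k\|y\|^2\quad\text{s.t.}\quad v\in X_k,\qquad t\le p_i(v)\quad(i\in W).
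\end{equation}
The optimal value is positive, so $t_k>0$. It follows that all members of $J\cap\cP$ are positive at $v^k$. In particular $v^k\ne v^*$, so its coordinate $y^k$ is nonzero. Moreover $v^k\to v^*$ and $t_k\to0$, and $v^k$ is interior to $\Omega$ for large $k$.

The Fritz John conditions for \eqref{eq:aux} give nonnegative numbers $\tau_0,\tau,\delta_i,\lambda_c$, not all zero, that satisfy complementary slackness and
\begin{equation}\label{eq:fj}
\tau_0=\sum_{i\in W}\delta_i,\qquad
\sum_{i\in W}\delta_i\nabla p_i(v^k)+\sum_{c\in J\cap\cB}\lambda_c\nabla c(v^k)=2(\tau_0b_k+\tau)Ny^k.
\end{equation}
If $\tau_0=0$, then $\delta=0$. The members of $J\cap\cB$ are among the coordinates $u_j$, so their gradients and $Ny^k$ are linearly independent. All multipliers would then vanish. Hence $\tau_0>0$, and the right-hand side of the second equation in \eqref{eq:fj} is nonzero.

Expand its left-hand side as $\sum_{j=1}^r\mu_j\nabla c_j(v^k)$ with $\mu\ge0$. By \eqref{eq:chain}, $\mu_j=-\mu_r\partial_{u_j}\psi$ for $j<r$. Since $\mu\neq0$, every $\mu_j$ is positive, and so is every $\delta_i$ and every $\lambda_c$. Complementary slackness now gives
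\[
p_i(v^k)=t_k\quad(i\in W),\qquad c(v^k)=0\quad(c\in J\cap\cB).
\]
Thus $v^k$ is feasible for the reduced problem $\NLP(t_k)$, and all constraints in \eqref{eq:fj} are active. After scaling, \eqref{eq:fj} gives \eqref{eq:bad} with $e^k=Ny^k/\|y^k\|$.

\medskip\noindent\emph{Step 3: proof that (iii) implies (i) in Theorem~\ref{thm:exact}.}
Assume (iii), and suppose that C-calmness fails. By Proposition~\ref{prop:sign}, all members of some circuit $J$ are positive at points $z^k\to v^*$. By Steps~1 and~2, $J\subseteq\cB$.

Let $Z=\{y\mid\|y\|\le\rho,\ \psi(0,y)\le0\}$, a closed set containing $0$. By \eqref{eq:chain}, the $y$-coordinate $\hat y^k$ of $z^k$ satisfies $\psi(0,\hat y^k)>0$. Let $y^k$ be a nearest point to $\hat y^k$ in $Z$. Then $y^k\neq\hat y^k$, $y^k\to0$ and $\psi(0,y^k)=0$. Let $v^k$ have coordinates $(0,y^k)$, and put $t_k=1/k$. All members of $J$ vanish at $v^k$, so $v^k$ is feasible for the reduced problem $\NLP(t_k)$.

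Every feasible point of this problem in $\Omega$ has $u\le0$ and $\psi(u,y)\le0$. By \eqref{eq:chain}, it has $y\in Z$. Hence, for large $k$, $v^k$ is a local minimizer for the objective $\|N^\top(v-v^*)-\hat y^k\|^2$. By (iii), it is a stationary point. This gives \eqref{eq:bad} with $e^k=N(\hat y^k-y^k)/\|\hat y^k-y^k\|$, and Step~1 contradicts (iii).

\medskip\noindent\emph{Step 4: proof that (iii) implies (i) in Theorem~\ref{thm:inexact}.}
Assume (iii), and suppose that a circuit $J\subseteq\cB$ is not persistent. By Lemma~\ref{lem:coord}, there are points $v^k\to v^*$ at which $\nabla_y\psi\ne0$. At these points put
\[
\lambda_r^k=1/\|\nabla_y\psi\|,\qquad\lambda_j^k=-\lambda^k_r\,\partial_{u_j}\psi>0\quad(j<r).
\]
By \eqref{eq:chain}, $e^k=\sum_j\lambda_j^k\nabla c_j(v^k)$ is a unit vector in $L^\perp$. We may assume that $e^k\to\bar e$. Set
\[
f(v)=-\bar e^\top v,\qquad\varepsilon_k=\frac1k+\max_{c\in J}|c(v^k)|,\qquad t_k=\sqrt{\varepsilon_k},
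\]
and give all other constraints of the reduction the multiplier zero. For large $k$, the products are at most $\varepsilon_k<t_k$, and \eqref{eq:approx} holds with $\varepsilon_k=o(t_k)$. Since \eqref{eq:L} fails, this contradicts (iii). Hence the base system satisfies CPLD.

The circuits contained in $\cB$ are therefore persistent, and they satisfy Proposition~\ref{prop:sign}(ii) by the proof of Proposition~\ref{prop:persist}. The other circuits satisfy it by Steps~1 and~2, because every exact sequence is also an inexact one. Thus C-calmness holds. \qed

\section{Proof of Theorem~\ref{thm:analytic}}\label{appC}

Suppose that $t_k\sum_i\delta^k_i\ge a>0$ along a subsequence, and let $K>0$ bound $\|\nabla f(v^k)\|$. Fix a small closed ball around $v^*$. Let $Y$ be the set of pairs $(v,t)$ such that $v$ lies in this ball, $t>0$, $v$ is feasible for $\NLP(t)$, and some nonnegative combination $\xi$ of the active gradients satisfies
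\[
\|\xi\|\le K,\qquad t\sum_i\delta_i\ge a.
\]
The set $Y$ is definable in the o-minimal structure of globally subanalytic sets, and $(v^*,0)$ lies in its closure.

We use two standard facts about this structure \cite{vdDM}. A point in the closure of a definable set is the limit of a definable curve in the set. A definable function of one variable is $C^1$, and is constant or strictly monotone, on some interval $(0,s_0)$. They give a $C^1$ curve $(v(t),t)\in Y$, $0<t<t_0$, with $v(t)\to v^*$, along which each coordinate is monotone and the active set is constant. This curve has finite length.

Differentiating the active constraints along the curve gives $\nabla c(v(t))^\top v'(t)=0$ for a base constraint $c$, and $\nabla(G_iH_i)(v(t))^\top v'(t)=1$ for a product. Hence
\[
\frac at\le\sum_i\delta_i=\xi^\top v'(t)\le K\|v'(t)\|.
\]
Integration shows that the length is infinite, a contradiction. Thus $t_k\delta^k_i\to0$ for every $i$.

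Now assume the block constant rank condition. Step~1 of Appendix~\ref{appA} uses no CQ, so we may repeat it. The coefficient in \eqref{eq:extra} equals $t_k\delta_i^k/H_i(v^k)$ and tends to zero. Therefore the right-hand side of \eqref{eq:main} is $o(1)$.

Choose $\cE_0\subseteq\cE$ whose gradients at $v^*$ form a basis of the span of those of $\cE$. By constant rank, the same is true at $v^k$ for large $k$. Apply Carath\'eodory's theorem for cones modulo this span. Along a subsequence, the two sums in \eqref{eq:main} become a linear combination of the gradients of $\cE_0$ plus a nonnegative combination of the gradients of a fixed family $J'\subseteq J_0\cup J_1$, where the gradients of $\cE_0\cup J'$ are independent at $v^k$. The rank of $\cE\cup J'$ is constant, so these gradients are also independent at $v^*$. Hence the coefficients are bounded. Since $J'$ is admissible and the multipliers of $\cE$ have no sign restriction, the limit shows that $v^*$ is C-stationary. \qed

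\begin{thebibliography}{99}

\bibitem{LPR} Luo ZQ, Pang JS, Ralph D. Mathematical programs with equilibrium constraints. Cambridge University Press; 1996.

\bibitem{Scholtes} Scholtes S. Convergence properties of a regularization scheme for mathematical programs with complementarity constraints. SIAM Journal on Optimization. 2001; 11(4): 918--936.

\bibitem{HKS13} Hoheisel T, Kanzow C, Schwartz A. Theoretical and numerical comparison of relaxation methods for mathematical programs with complementarity constraints. Mathematical Programming. 2013; 137: 257--288.

\bibitem{KS15} Kanzow C, Schwartz A. The price of inexactness: convergence properties of relaxation methods for mathematical programs with complementarity constraints revisited. Mathematics of Operations Research. 2015; 40(2): 253--275.

\bibitem{SL} Shikhman V, L\"ammel S. On stability of the Scholtes regularization for mathematical programs with complementarity constraints. arXiv:2501.07383, 2025.

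\bibitem{KDB} Kadrani A, Dussault JP, Benchakroun A. A new regularization scheme for mathematical programs with complementarity constraints. SIAM Journal on Optimization. 2009; 20(1): 78--103.

\bibitem{KS13} Kanzow C, Schwartz A. A new regularization method for mathematical programs with complementarity constraints with strong convergence properties. SIAM Journal on Optimization. 2013; 23(2): 770--798.

\bibitem{Ramos} Ramos A. Mathematical programs with equilibrium constraints: a sequential optimality condition, new constraint qualifications and algorithmic consequences. Optimization Methods and Software. 2021; 36(1): 45--81.

\bibitem{AHSS} Andreani R, Haeser G, Secchin LD, Silva PJS. New sequential optimality conditions for mathematical programs with complementarity constraints and algorithmic consequences. SIAM Journal on Optimization. 2019; 29(4): 3201--3230.

\bibitem{WTP} Wang J, Themelis A, Patrinos P. A smoothed augmented Lagrangian method for mathematical programs with vertical complementarity constraints. arXiv:2610.18048, 2026.

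\bibitem{Kunapuli} Kunapuli G, Bennett KP, Hu J, Pang JS. Classification model selection via bilevel programming. Optimization Methods and Software. 2008; 23(4): 475--489.

\bibitem{LLZ22} Li Q, Li Z, Zemkoho A. Bilevel hyperparameter optimization for support vector classification: theoretical analysis and a solution method. Mathematical Methods of Operations Research. 2022; 96(3): 315--350.

\bibitem{Ward} Ward S, Zemkoho A, Ahipasaoglu S. Mathematical programs with complementarity constraints and application to hyperparameter tuning for nonlinear support vector machines. arXiv:2504.13006, 2025.

\bibitem{LLZ} Li J, Li Q, Zemkoho A. On constraint qualifications for MPECs with applications to bilevel hyperparameter optimization for machine learning. arXiv:2508.12850, 2025.

\bibitem{BO} Bertsekas DP, Ozdaglar AE. Pseudonormality and a Lagrange multiplier theory for constrained optimization. Journal of Optimization Theory and Applications. 2002; 114(2): 287--343.

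\bibitem{AMS} Andreani R, Mart\'inez JM, Schuverdt ML. On the relation between constant positive linear dependence condition and quasinormality constraint qualification. Journal of Optimization Theory and Applications. 2005; 125(2): 473--483.

\bibitem{AFSS} Andreani R, Fazzio NS, Schuverdt ML, Secchin LD. A sequential optimality condition related to the quasi-normality constraint qualification and its algorithmic consequences. SIAM Journal on Optimization. 2019; 29(1): 743--766.

\bibitem{KS10} Kanzow C, Schwartz A. Mathematical programs with equilibrium constraints: enhanced Fritz John conditions, new constraint qualifications, and improved exact penalty results. SIAM Journal on Optimization. 2010; 20(5): 2730--2753.

\bibitem{AMRS} Andreani R, Mart\'inez JM, Ramos A, Silva PJS. A cone-continuity constraint qualification and algorithmic consequences. SIAM Journal on Optimization. 2016; 26(1): 96--110.

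\bibitem{SS} Scheel H, Scholtes S. Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity. Mathematics of Operations Research. 2000; 25(1): 1--22.

\bibitem{Ye} Ye JJ. Necessary and sufficient optimality conditions for mathematical programs with equilibrium constraints. Journal of Mathematical Analysis and Applications. 2005; 307(1): 350--369.

\bibitem{GLY} Guo L, Lin GH, Ye JJ. Second-order optimality conditions for mathematical programs with equilibrium constraints. Journal of Optimization Theory and Applications. 2013; 158: 33--64.

\bibitem{vdDM} van den Dries L, Miller C. Geometric categories and o-minimal structures. Duke Mathematical Journal. 1996; 84(2): 497--540.

\end{thebibliography}
\end{document}
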